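# Limits of positive distributions for acyclic directed mixed graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The factorization criterion for acyclic directed mixed graphs, like that for DAGs, holds without positivity. We ask whether every Markov distribution on finite state spaces is, as for DAGs, a limit of strictly positive Markov distributions. This is so if all heads have at most two vertices, or if the graph has at most four vertices. It fails for a binary model on five vertices. For one fixed graph whose heads have at most three vertices, the limits cut out every closed semialgebraic subset of a cube as the state spaces grow, and recognizing them is hard for the existential theory of the reals. When every district is a head we characterize the limits exactly.

## 1 Introduction

An acyclic directed mixed graph (ADMG) has directed ($\to$) and bi-directed ($\leftrightarrow$) edges, and encodes the conditional independences that remain when some variables in a DAG model are hidden. Richardson [13] gave equivalent local and global Markov properties for these graphs. In [14] he showed that they are also equivalent to a factorization into terms $p(x_H\mid x_{\mathrm{tail}(H)})$, indexed by vertex sets called *heads*. Evans and Richardson [6] gave a full proof and established the associated parametrization.

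The factorization theorem allows zero probabilities. The exponential family theory [6] and the marginal log-linear parametrization [5] concern only the positive part of the model. For a DAG nothing is lost by this restriction, since the conditional probability tables can be perturbed separately. In this paper we ask what is lost for an ADMG. Call a distribution *approximable* if it is a limit of strictly positive Markov distributions on the same finite state space.

The difficulty can be seen in the graph

$$\mathcal G_5:\qquad 1\to2,\qquad 1\to 3\leftrightarrow4\leftrightarrow5\leftarrow2,$$

which implies

$$X_4\perp\!\!\!\perp X_1,X_2,\qquad X_3,X_4\perp\!\!\!\perp X_2\mid X_1,\qquad X_4,X_5\perp\!\!\!\perp X_1\mid X_2,\qquad X_3\perp\!\!\!\perp X_5\mid X_1,X_2 .$$

Values in $\{0,1\}$ satisfy $x_3x_4+x_4x_5-x_4\le x_3x_5$. Under a positive Markov distribution we may take expectations given $X_1=0,X_2=1$, and obtain

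$$
\begin{aligned}
&p(X_3=X_4=1\mid X_1=0)+p(X_4=X_5=1\mid X_2=1)-p(X_4=1)\\
&\qquad\le\ p(X_3=1\mid X_1=0)\,p(X_5=1\mid X_2=1).
\end{aligned}\tag{1}
$$

Now let $X_1$ and $X_4$ be independent fair coins, and put

$$X_2=X_1,\qquad X_3=(1-X_1)X_4,\qquad X_5=X_2X_4. \tag{2}$$

This distribution is Markov for $\mathcal G_5$ (see §2.2). Both sides of (1) are continuous at it, and they equal $1/2$ and $1/4$. Hence it is not approximable.

Our main result is that the answer changes sharply with the size of the heads. If no head has more than two vertices, every Markov distribution is approximable. Any larger head yields a counterexample once three covariates are adjoined. Moreover, for a single ten-vertex graph with heads of size at most three, the approximable distributions can be as complicated as any closed semialgebraic subset of a cube, given large enough state spaces. We also show that no counterexample has fewer than five vertices. For graphs in which every district is a head we give an exact criterion. It can be tested in polynomial time when districts have at most four vertices, and is $\exists\mathbb R$-complete for a fixed graph with a district of five.

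Three lines of earlier work are related. First, for undirected graphs the approximable distributions may also form a proper subset of the Markov distributions [12], but they are described by binomial equations [8, Theorem 3.2]. Our results show that for ADMGs no polynomial equations suffice. Second, heads of size at most two characterize variation independence of the parametrization in [5], and define the simple graphs of [10], where the nesting of such heads is also used. Third, consistent margins need not have a joint distribution [15]. In particular, the anticorrelation game [2; 11, §II] shows that a no-signalling kernel for three parties, given on some inputs, need not extend to the others. In graphical terms that game already gives a six-vertex counterexample, and we adapt it in §4.3. Combining a marginal inequality with independences, as in (1), is familiar from the inflation technique [16].

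Definitions are collected in §2. The results are stated in §3, which also proves the exact criterion. The remaining proofs are in §4 and §5.

## 2 Definitions and Basic Concepts

Let $\mathcal G$ be an ADMG with vertex set $V$. Each $X_v$ takes values in a finite set $\mathfrak X_v$ with at least two elements. We write $\mathrm{pa}$ and $\mathrm{an}$ for parents and ancestors, taking unions over sets; a vertex is its own ancestor. Vertices joined by a bi-directed edge are *spouses*. A set $A$ is *ancestral* if $\mathrm{an}(A)=A$.

A set $S$ is *connected* if the bi-directed edges of the induced subgraph $\mathcal G_S$ connect it. The maximal connected subsets of $A$ are the *districts* of $\mathcal G_A$, and $\mathrm{dis}_A(v)$ is the one containing $v$. The set $\mathrm{barren}(S)$ consists of the vertices of $S$ that are not ancestors, in $\mathcal G$, of any other vertex of $S$. A non-empty set $H$ is a *head* if $H=\mathrm{barren}(H)$ and $H$ lies in one district of $\mathcal G_{\mathrm{an}(H)}$. In that case $(\mathrm{an}(H)\setminus H)\cup C$ is ancestral for every $C\subseteq H$.

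### 2.1 Markov properties

A path is *m-connecting* given $Z$ if its non-colliders are outside $Z$ and its colliders are in $\mathrm{an}(Z)$. A distribution is *Markov* if $X_A\perp\!\!\!\perp X_B\mid X_Z$ whenever $A,B,Z$ are disjoint and no such path joins $A$ to $B$. The Markov distributions form a closed set, and they remain Markov when edges are added to the graph.

For $A$ ancestral and $v\in\mathrm{barren}(A)$, let

$$\mathrm{mb}(v,A)=\bigl(\mathrm{dis}_A(v)\cup\mathrm{pa}(\mathrm{dis}_A(v))\bigr)\setminus\{v\}.$$

**Proposition 1** ([13, Theorem 2]). *Fix an ordering of $V$ in which parents precede children. A distribution, positive or not, is Markov if and only if, for every ancestral set $A$ with last vertex $v$,*
$$X_v\perp\!\!\!\perp X_{A\setminus(\mathrm{mb}(v,A)\cup\{v\})}\mid X_{\mathrm{mb}(v,A)}.$$

To *resample* $X_v$ at rate $\epsilon$ is to replace it, independently with probability $\epsilon$, by a uniform draw from $\mathfrak X_v$. A childless vertex may be ordered last, so by Proposition 1 resampling it preserves the Markov property.

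**Lemma 2.** *Let $A$ be ancestral, and let $C\subseteq A$ have no child and no spouse in $A\setminus C$. If $P$ is Markov and $p(x_{A\setminus C})>0$, then*
$$p(x_C\mid x_{A\setminus C})=p(x_C\mid x_{\mathrm{pa}(C)\setminus C}).$$

*Proof:* Consider a path from $C$ to $A\setminus(C\cup\mathrm{pa}(C))$ that is m-connecting given $\mathrm{pa}(C)\setminus C$. Each vertex on it is an ancestor of an endpoint or of the conditioning set, so the path lies in $A$. It must therefore leave $C$ along an edge directed into $C$. The parent on that edge is a non-collider in the conditioning set, a contradiction. □

### 2.2 Coherent kernels

Suppose $R\cap\mathrm{pa}(R)=\emptyset$ and $\Omega\subseteq\mathfrak X_{\mathrm{pa}(R)}$. A family of distributions $k(x_R\mid z)$, $z\in\Omega$, is *coherent on* $\Omega$ if for every $C\subseteq R$ its margins satisfy:

(K1) $k(x_C\mid z)=k(x_C\mid z')$ whenever $z$ and $z'$ agree on $\mathrm{pa}(C)$;

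(K2) $k(x_C\mid z)=\prod_j k(x_{C_j}\mid z)$, where the $C_j$ are the districts of $\mathcal G_C$.

When $\Omega=\mathfrak X_{\mathrm{pa}(R)}$ we call $k$ a *coherent kernel*. Both conditions are preserved if each $X_v$, $v\in R$, is resampled at a rate depending only on $z_{\mathrm{pa}(v)}$.

**Lemma 3.** *Let $V=U\cup R$, where the vertices of $R$ are childless, $U=\mathrm{pa}(R)$ has no spouses, and $\mathcal G_U$ is a complete DAG. If $p(x_R\mid x_U)$ is coherent on the support of $X_U$, then $P$ is Markov.*

*Proof:* Order $U$ first. The statements of Proposition 1 for vertices of $U$ are vacuous. Let $A$ be ancestral with last vertex $v\in R$, and put $C=A\cap R$. By (K1) and (K2),
$$p(x_{U\cup C})=p(x_U)\prod_j k_j(x_{C_j},x_{\mathrm{pa}(C_j)})$$
for some functions $k_j$. Only one factor involves $x_v$, and its other arguments are $x_{\mathrm{mb}(v,A)}$. □

For (2) take $U=\{1,2\}$. The two possible values of $X_U$ agree in neither coordinate, so (K1) concerns only $X_4$, which is independent of $X_U$. Condition (K2) holds because, given $X_U$, one of $X_3,X_5$ is constant.

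## 3 Approximation

We say that $\mathcal G$ has the *approximation property* if, for all finite state spaces, every Markov distribution is approximable. To *adjoin covariates* to $\mathcal G$ is to add a DAG on a new, possibly empty, vertex set $U$, together with some directed edges from $U$ to $V$.

**Theorem 4.** *The following are equivalent for an ADMG $\mathcal G$:*

(i) *every head has at most two vertices;*

(ii) *$\mathcal G$, and every graph obtained from it by adjoining covariates, has the approximation property.*

*If* (i) *fails, then* (ii) *fails with three covariates and all variables binary.*

**Theorem 5.** *Every ADMG with at most four vertices has the approximation property. The graph $\mathcal G_5$ does not.*

Let $\mathcal G_8$ consist of a complete DAG on $U=\{u_a,u_b,u_c\}$, the edge $u_c\to c$, and the edges

$$u_a\to a_s\leftrightarrow b_s\leftarrow u_b,\qquad a_s\leftrightarrow c\leftrightarrow b_s\qquad(s=1,2).$$

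Form $\mathcal G_{10}$ by adding two vertices $a_0,b_0$ and the edges

$$a_1\to a_0\to a_2,\qquad b_1\to b_0\to b_2 .$$

A head of $\mathcal G_{10}$ contains at most one of $a_1,a_2$ and at most one of $b_1,b_2$, so it has at most three vertices.

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP. In statements about complexity the input is the full table of a Markov distribution with rational entries.

**Theorem 6.** *Let the graph be $\mathcal G_8$ or $\mathcal G_{10}$.*

(i) *For every closed semialgebraic set $S\subseteq[-1,1]^m$ there are finite state spaces and an injective affine map $t\mapsto P_t$, from $[-1,1]^m$ into the Markov distributions, such that $P_t$ is approximable if and only if $t\in S$.*

(ii) *With the state spaces part of the input, deciding approximability is $\exists\mathbb R$-hard. For $\mathcal G_8$ it is $\exists\mathbb R$-complete.*

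The approximable distributions always form a closed semialgebraic set, so no other sets $S$ can occur in (i). Taking $S$ to be half of the cube shows that they cannot be singled out from the Markov distributions by polynomial equations.

Theorem 4 does not classify the individual graphs with the approximation property, and we leave that problem open. For instance, bi-directed graphs have the property whatever the size of their heads, since all their vertices may be resampled.

### 3.1 Graphs in which every district is a head

Call $\mathcal G$ *flat* if every district is a head. This class contains DAGs, bi-directed graphs, the bi-directed (type IV) chain graphs of [4], and the graph with a cyclic factorization in [14, Figure 2]. For a flat graph the partition of $V$ into heads is the partition into districts. The factorization theorem ([14, Theorem 4]; [6, Theorem 4.12]) therefore shows that a Markov distribution satisfies

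$$p(x)=\prod_D p(x_D\mid x_{\mathrm{pa}(D)})\qquad\text{whenever }p(x)>0. \tag{3}$$

**Theorem 7.** *For a flat ADMG the following are equivalent:*

(i) *$P$ is approximable;*

(ii) *$P$ is Markov and, for each district $D$, $p(x_D\mid x_{\mathrm{pa}(D)})$ extends from the support of $X_{\mathrm{pa}(D)}$ to a coherent kernel;*

(iii) *$p(x)=\prod_D k_D(x_D\mid x_{\mathrm{pa}(D)})$ for some coherent kernels $k_D$.*

*Deciding approximability for flat graphs is in $\exists\mathbb R$. If all districts have at most four vertices, it takes polynomial time.*

*Proof:* Given coherent kernels $k_D$ and $S\subseteq V$, (K1) allows us to define
$$f_S=\prod_D k_D(x_{D\cap S}\mid x_{\mathrm{pa}(D\cap S)}). \tag{4}$$
If $v\in S$ has no child in $S$, then $\sum_{x_v}f_S=f_{S\setminus\{v\}}$. Hence $f_V$ is a distribution, and its margin on an ancestral set $A$ is $f_A$. By (K2), $f_A$ is a product over the districts of $\mathcal G_A$. The last vertex $v$ of $A$ appears in only one factor, whose other arguments are $x_{\mathrm{mb}(v,A)}$. Thus $f_V$ is Markov.

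(iii)⇒(i). Resample every coordinate of every kernel at rate $\epsilon$. The kernels become positive and remain coherent. Their product is Markov and tends to $p$ as $\epsilon\to0$.

(i)⇒(ii). Let $Q$ be positive and Markov, and put $W=\mathrm{an}(D)\setminus D$. For $C\subseteq D$ with districts $C_1,C_2,\dots$, apply Lemma 2 to $C_j$ in the ancestral set $W\cup C_1\cup\dots\cup C_j$. This gives
$$q(x_C\mid x_W)=\prod_jq(x_{C_j}\mid x_{\mathrm{pa}(C_j)}),$$
so $q(x_D\mid x_{\mathrm{pa}(D)})$ is a coherent kernel. Coherent kernels form a compact set. As $Q\to P$, a subsequential limit gives the required extension.

(ii)⇒(iii). By (3), the distribution $f_V$ built from the extensions agrees with $p$ on the support of $p$. Both sum to one, so they are equal.

The existence of an extension is a polynomial system of size polynomial in the table, which gives membership in $\exists\mathbb R$.

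Finally, suppose $|D|\le4$. In any extension, resample $X_v$ at rate one if $p(x_{\mathrm{pa}(v)})=0$, and at rate zero otherwise. The result is again a coherent extension. Its univariate margins are known: they equal $p(x_v\mid x_{\mathrm{pa}(v)})$ where this is defined, and are uniform elsewhere. We may therefore impose these margins. A disconnected subset of $D$ has at most three vertices, so at most one of its districts is not a singleton. Hence (K2) becomes linear, and the problem is a linear program. □

### 3.2 The nested Markov model

The discrete nested model is defined through kernels that exist for all values of the parents [7, Definition 3.3]. A kernel for $S$ given $\mathrm{pa}(S)\setminus S$ *factorizes recursively* if $|S|=1$, or if both of the following hold.

(a) If $\mathcal G_S$ has several districts, the kernel is a product of recursively factorizing kernels, one for each district.

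(b) For each non-empty $S'\subsetneq S$ that is ancestral in $\mathcal G_S$, the margin on $S'$ is a recursively factorizing kernel given $\mathrm{pa}(S')\setminus S'$ alone.

The nested model consists of the distributions on $V$ that factorize recursively.

**Corollary 8.** *For a flat ADMG the nested model is the set of approximable distributions. In particular, when zeros are allowed, membership in the nested model of $\mathcal G_8$ is $\exists\mathbb R$-complete.*

*Proof:* Every subset of a district $D$ is ancestral in $\mathcal G_D$. So for the district kernels of a nested distribution, (b) gives (K1) and (a) gives (K2). Conversely, the kernels (4) satisfy (a) and (b) by induction on $|S|$. Apply Theorems 7 and 6. □

### 3.3 Examples

*Flatness cannot be dropped from Corollary 8.* Add to $\mathcal G_5$ a vertex $6$ with edges $2\leftrightarrow6\leftrightarrow5$ and $6\to3$. Extend (2) by an independent fair coin $X_6$.

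Let $r_1=r_6=1/2$ and $r_2=\mathbb 1[x_2=x_1]$. For $C\subseteq\{3,4,5\}$, let $r_C$ be the corresponding margin of the law of $((1-x_1)\beta,\beta,x_2\beta)$, where $\beta$ is a fair coin. Put
$$r_S=r_{S\cap\{3,4,5\}}\prod_{v\in S\cap\{1,2,6\}}r_v .$$
Then $r_V=p$, and the margin of $r_S$ in (b) is $r_{S'}$. Moreover $r_S$ is the product of the kernels of its districts, except possibly when $S\cap\{3,4,5\}=\{3,5\}$.

Any set reached by the recursion that contains $3$ and $5$ also contains $2$ and $6$. Indeed, step (b) retains them as parents, and step (a) retains them through $5\leftrightarrow6\leftrightarrow2$. The factor $r_2$ then forces $x_1=x_2$, so one of $X_3,X_5$ is constant and the product formula holds. Thus $P$ is in the nested model.

Suppose positive Markov distributions $Q_\ell$ tend to $P$. Along a subsequence, some value $z$ of $X_6$ has probability at least $1/2$ given $X_1=0,X_2=1$. Lemma 2 gives
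$$X_3,X_4\perp\!\!\!\perp X_2\mid X_1,X_6,\qquad X_4,X_5\perp\!\!\!\perp X_1\mid X_2,\qquad X_3\perp\!\!\!\perp X_5\mid X_1,X_2,X_6 .$$
Condition on $(X_1,X_2,X_6)=(0,1,z)$. By the first relation $(X_3,X_4)$ tends to a pair of equal fair coins. By the second, the probability that $X_4\ne X_5$ is at most $2Q_\ell(X_4\neq X_5\mid X_2=1)\to0$. This contradicts the third, so $P$ is not approximable.

*Likelihood fitting.* Let $P$ be Markov, at total variation distance $\delta>0$ from the positive Markov distributions. For a sample of size $N$ from $P$, Pinsker's inequality bounds the deviance of every positive Markov distribution below by $4N(\delta-o(1))^2$, almost surely. The deviance of $P$ itself is bounded in probability. Thus a test with a fixed critical value, fitted over the positive model, eventually rejects although all the independences hold.

This does not require deterministic responses. Resampling $X_3,X_4,X_5$ in (2) at a small rate preserves both the Markov property and the violation of (1). The only zeros then come from the design $X_1=X_2$.

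## 4 Small heads and small graphs

Resampling a vertex that has children need not preserve the Markov property. Instead we approximate the margin without a childless vertex $v$, and then repair the conditional distribution of $X_v$. In general this distribution must satisfy several constraints at once. When the heads are small the constraints are nested, and can be repaired in turn.

### 4.1 A chain of Markov blankets

**Lemma 9.** *Let $v$ be childless, and suppose every head containing $v$ has at most two vertices. Then there are sets $N_0\subset\dots\subset N_d=V\setminus\{v\}$ and $B_i\subseteq N_i$ with the following properties.*

(i) *$N_i\cup\{v\}$ is ancestral and $B_i=\mathrm{mb}(v,N_i\cup\{v\})$.*

(ii) *For every ancestral $A\ni v$ there is an $i$ with $\mathrm{mb}(v,A)=B_i$ and $A\subseteq N_i\cup\{v\}$.*

(iii) *For $i<d$ we have $B_{i+1}=C_i\cup\{w_i\}$, where $B_i\subseteq C_i\subseteq N_i$ and $w_i\notin N_i$. The set $N_i\cup\{w_i\}$ is ancestral, and $\mathrm{mb}(w_i,N_i\cup\{w_i\})\subseteq C_i$.*

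*Proof:* If $S\ni v$ is connected, then $\mathrm{barren}(S)$ is a head containing $v$. It therefore has at most one other vertex.

Consider the sets $D=\mathrm{dis}_A(v)$, for ancestral $A\ni v$. Since $\mathrm{an}(D)\subseteq A$,
$$S\ni v\text{ connected and }S\subseteq\mathrm{an}(D)\quad\Longrightarrow\quad S\subseteq D. \tag{5}$$
For two such sets $D,D'$, the head $\mathrm{barren}(D\cup D')$ lies in one of them, say $D'$. Then $D\subseteq\mathrm{an}(D')$, so $D\subseteq D'$. These sets thus form a chain $D_0\subset\dots\subset D_d$.

Let $M_i$ be the union of all ancestral $A$ with $\mathrm{dis}_A(v)=D_i$. None of these contains a spouse of $D_i$ outside $D_i$, so $\mathrm{dis}_{M_i}(v)=D_i$. Put $N_i=M_i\setminus\{v\}$ and $B_i=\mathrm{mb}(v,M_i)$. Then (i) and (ii) hold, $M_d=V$, and the $B_i$ increase.

For $i<d$ the set $\mathrm{an}(D_{i+1})\setminus M_i$ is non-empty. Choose $w_i$ in it with all its parents in $M_i$. Then $A=M_i\cup\{w_i\}$ is ancestral, and $w_i$ has no child in $A$. By maximality of $M_i$, the set $D=\mathrm{dis}_A(v)$ strictly contains $D_i$. Hence it contains both $w_i$ and $D_{i+1}$. Since $v$ and $w_i$ are barren in $D$, we have $\mathrm{barren}(D)=\{v,w_i\}$. Therefore $D\subseteq\mathrm{an}(D_{i+1})$, and (5) gives $D=D_{i+1}$.

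It follows that $A\subseteq M_{i+1}$ and $w_i\in B_{i+1}\subseteq N_i\cup\{w_i\}$. Put $C_i=B_{i+1}\setminus\{w_i\}$. The district of $w_i$ in $N_i\cup\{w_i\}$ is contained in $D_{i+1}\setminus\{v\}$, which gives the last inclusion in (iii). □

### 4.2 Extending an approximation

The next proof corrects a margin by a maximal coupling, a device used for no-signalling kernels by Holenstein [9]. We write $\|\cdot\|$ for total variation distance.

**Lemma 10.** *Let $v$ be as in Lemma 9, and let $P$ be Markov. If the margin of $P$ on $V\setminus\{v\}$ is approximable for $\mathcal G_{V\setminus\{v\}}$, then $P$ is approximable.*

*Proof:* Fix a version $f_i(x_v\mid x_{B_i})$ of each conditional distribution $p(x_v\mid x_{B_i})$. Let $Q$ be positive and Markov for $\mathcal G_{V\setminus\{v\}}$. We define kernels $g_i(x_v\mid x_{B_i})$, starting from $g_0=f_0$.

Given $g_i$, write $w=w_i$ and $C=C_i$, and set
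$$h(\cdot\mid x_C)=\sum_{x_w}q(x_w\mid x_C)\,f_{i+1}(\cdot\mid x_C,x_w).$$
For each $x_C$, a maximal coupling gives a transition matrix on $\mathfrak X_v$ that carries $h(\cdot\mid x_C)$ to $g_i(\cdot\mid x_{B_i})$. It changes a draw from $h$ with probability $\|h-g_i\|$. Apply this matrix to $f_{i+1}(\cdot\mid x_C,x_w)$ to obtain $g_{i+1}(\cdot\mid x_C,x_w)$. Then
$$\sum_{x_w}q(x_w\mid x_C)\,g_{i+1}=g_i,\qquad q(x_w\mid x_C)\,\|g_{i+1}-f_{i+1}\|\le\|h-g_i\|. \tag{6}$$

Let $\tilde Q$ have probabilities $q\,g_d$. By Lemma 9(iii) and Proposition 1, $q(x_w\mid x_{N_i})=q(x_w\mid x_C)$. Downward induction using (6) now shows that, under $\tilde Q$, the law of $X_v$ given $X_{N_i}$ is $g_i(\cdot\mid x_{B_i})$. By Lemma 9(ii) and Proposition 1, with $v$ last, $\tilde Q$ is Markov.

Let $Q$ tend to the margin of $P$, and fix $x_{V\setminus\{v\}}$ of positive $P$-probability. We claim that $g_i\to f_i$ at this point. This is clear for $i=0$; assume it for $i$. Since $q(\cdot\mid x_C)\to p(\cdot\mid x_C)$,
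$$h(x_v\mid x_C)\to p(x_v\mid x_C)=f_i(x_v\mid x_{B_i}),$$
where the equality holds because $P$ is Markov and $B_i\subseteq C\subseteq N_i$. So $\|h-g_i\|\to0$. As $p(x_w\mid x_C)>0$, (6) gives $g_{i+1}\to f_{i+1}$.

Hence $\tilde Q\to P$. Resampling $X_v$ at a positive rate tending to zero makes the approximants positive. □

### 4.3 Proof of Theorem 4

*Proof:* Adjoining covariates creates only singleton heads, and deleting a childless vertex creates no heads. Thus (i) implies (ii) by Lemma 10 and induction on the number of vertices.

Conversely, let $H$ be a head with $|H|\ge3$, and put $W=\mathrm{an}(H)\setminus H$. Call two vertices of $H$ linked if they are joined by a bi-directed path with interior in $W$. The links connect $H$, so some $b\in H$ is linked to two other vertices $a,c\in H$. Let $S_1\ni a,b$ and $S_2\ni b,c$ be the vertex sets of the two paths.

Adjoin a complete DAG on $U=\{u_a,u_b,u_c\}$, with edges $u_a\to a$, $u_b\to b$, $u_c\to c$. Take all variables binary, with $X_U$ uniform on $\{110,011,101\}$. Given $110$, let $X_V$ be uniform subject to even parity on $S_1$. Given $011$, let it be uniform subject to even parity on $S_2$. Given $101$, let it be uniform.

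To see that this distribution is Markov, delete the directed edges of $\mathcal G$ and use Lemma 3. A margin $X_C$ is uniform unless $C$ contains the set on which parity is imposed. That set is connected, so (K2) holds. If two distinct values of $X_U$ in the support agree on $\mathrm{pa}(C)$, then $C$ contains at most one of $a,b,c$. Its margin is then uniform under both, so (K1) holds.

Suppose the distribution were approximable in the full graph. Take a subsequential limit of the conditional laws given $X_U=111$. By Lemma 2, its margins on $W\cup\{a,b\}$, $W\cup\{b,c\}$ and $W\cup\{a,c\}$ are those prescribed at $110$, $011$ and $101$ respectively. The first two force even parity on the symmetric difference of $S_1$ and $S_2$. This is a non-empty subset of $W\cup\{a,c\}$, on which the third margin is uniform, a contradiction. □

### 4.4 Proof of Theorem 5

**Lemma 11.** *If at most one vertex of $\mathcal G$ has children, then $\mathcal G$ has the approximation property.*

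*Proof:* Let $P$ be Markov, and let all vertices other than $w$ be childless. Let $Z$ be the set of states of $X_w$ with probability zero, and choose a state $s\notin Z$. Let $\phi$ send $Z$ to $s$ and fix the other states. Put $\rho=\epsilon$ on $Z$, $\rho(s)=1-|Z|\epsilon$, and $\rho=1$ elsewhere. Define
$$p'(x)=\rho(x_w)\,p(\phi(x_w),x_{V\setminus\{w\}}).$$
Margins containing $w$ change by the same formula, and the others do not change. Every identity $p(x_{A\cup B\cup C})p(x_C)=p(x_{A\cup C})p(x_{B\cup C})$ is therefore preserved, so $p'$ is Markov. Now $X_w$ has full support. Resample the other vertices at rate $\epsilon$, and let $\epsilon\to0$. □

*Proof of Theorem 5:* By Theorem 4 we may assume that some head contains three vertices $a,b,c$. No directed path joins two of them. If $|V|=3$, Lemma 11 applies.

Otherwise let $w$ be the fourth vertex. Every directed edge meets $w$, and $w$ cannot have both a parent and a child. So Lemma 11 applies unless $w$ is childless with at least two parents. In that case every head containing $w$ has at most two vertices, and Lemma 10 reduces the claim to three vertices. The assertion about $\mathcal G_5$ follows from (1) and (2). □

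## 5 Universality

An approximating sequence supplies conditional distributions at covariate values that never occur under $P$. We use correlations at these values as unknowns. The observed margins involving $c$ will force linear equations among the unknowns. Together with the independence of $(a_1,b_1)$ and $(a_2,b_2)$, they will also force reciprocal equations. In this section vertex names also denote the variables.

### 5.1 A normal form for equations

A *system* $\Sigma$ has unknowns $\sigma_{1i},\sigma_{2i}$, for $i=1,\dots,n$. Each index is of one of two kinds:

- *pinned*, with equations $\sigma_{1i}=\theta_i$ and $\sigma_{2i}=0$, for a given $\theta_i\in[-1/8,1/8]$;
- *free*, with the equation $(1+\sigma_{1i})(1+\sigma_{2i})=1$.

At least one index is free. In addition there are linear equations $\sum_{i\in K}\sigma_{si}=0$, each specified by a pair $(s,K)$ with $s\in\{1,2\}$ and $|K|\in\{2,4\}$. A solution is *small* if all its entries lie in $[-1/6,1/6]$.

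The use of reciprocals to obtain squares in the next lemma follows an idea in [1].

**Lemma 12.** *Given finitely many real polynomials in $(t,z)\in\mathbb R^m\times\mathbb R^N$, there is a system $\Sigma(t)$, depending on $t$ only through $m$ indices pinned at $t_1/8,\dots,t_m/8$, such that for $t\in[-1,1]^m$ the following are equivalent:*

(i) *the polynomials have a common zero with $z\in[-1,1]^N$;*

(ii) *$\Sigma(t)$ has a real solution;*

(iii) *$\Sigma(t)$ has a small solution.*

*For rational polynomials of degree at most two the construction takes polynomial time.*

*Proof:* Adjoin variables $z_j'$ and polynomials $z_j^2+z_j'^2-1$, so that every real common zero has all its $z$ and $z'$ coordinates in $[-1,1]$. Scale each polynomial so that the absolute values of its coefficients sum to at most one. Evaluate it term by term, with a new variable for each intermediate value, using
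$$yy'=(y/2+y'/2)^2-(y/2-y'/2)^2 .$$
Halving and subtraction can be written as additions. We obtain equations of the forms
$$y_i=\gamma,\qquad y_i+y_j=y_k,\qquad y_i^2=y_k,$$
where $\gamma\in[-1,1]$ is a constant or a coordinate of $t$, and each coordinate of $t$ is used once. Any real solution implies (i), and (i) gives a solution in $[-1,1]$.

Represent $y_i$ by a free index with $\sigma_{1i}=y_i/8$. A *negative* of $i$ is a new free index $i'$ with $\sigma_{1i}+\sigma_{1i'}=0$. A *copy* is a negative of a negative. A free index and its copy agree in both unknowns.

For $y_i=\gamma$, impose the equation $(1,K)$, where $K$ consists of a negative of $i$ and an index pinned at $\gamma/8$. For $y_i+y_j=y_k$, let $K$ consist of new copies of $i$ and $j$, a negative of $k$, and an index pinned at $0$.

For $y_i^2=y_k$, take a negative $i'$ of $i$, new free indices $j,h$, and a copy $h^*$ of $h$. Impose
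$$\sigma_{2j}+\sigma_{2h}=0,\qquad \sigma_{2i}+\sigma_{2i'}+\sigma_{2h}+\sigma_{2h^*}=0 .$$
With $\sigma=\sigma_{1i}$, these give
$$1+\sigma_{2j}=\frac12\Bigl(\frac1{1+\sigma}+\frac1{1-\sigma}\Bigr)=\frac1{1-\sigma^2},$$
so $\sigma_{1j}=-\sigma^2$. Negating and doubling three times, with $k$ as the last index, gives $\sigma_{1k}=8\sigma^2=y_i^2/8$.

Thus (ii) implies (i). If all $|y_i|\le1$, the intended values solve the system. They satisfy $0\le\sigma_{1h}\le1/62$ at the indices $h$ above, and $|\sigma_{1i}|\le1/8$ at every index. Hence all $|\sigma_{2i}|\le1/7$. So (i) implies (iii), which implies (ii). □

### 5.2 The distribution associated with a system

Give $\Sigma$ one *test* for each linear equation $(s,K)$, and one test $T_i$ for each free index $i$. The covariates, whose values we call *settings*, have state spaces
$$u_a\in\{0,1\},\qquad u_b\in\{0,1,\dots,n\},\qquad u_c\in\{0\}\cup\{\text{tests}\}.$$
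The variables $a_1,a_2,b_1,b_2$ are signs in $\{-1,1\}$. The variable $c$ has six states, which code the outcomes of each test. We call $a=(a_1,a_2)$, $b=(b_1,b_2)$ and $c$ the three *blocks*.

Two laws are needed. The first is
$$\mu_{\sigma,\tau}(a,b)=\tfrac1{16}(1+\sigma a_1b_1)(1+\tau a_2b_2).$$
The second is a law $r_0(a,b,c)$ under which the four signs are independent and fair. If all are positive then $c=0$. Otherwise $c$ names one of the negative signs, chosen uniformly.

Under $P_\Sigma$, the triple $(u_a,u_b,u_c)$ is uniform on the following *design points*. At each of them the block with setting $0$ equals a fixed constant, and the other two blocks have the law stated.

1. $(1,i,0)$, for $i$ pinned. Here $(a,b)$ has law $\mu_{\theta_i,0}$.
2. $(0,i,T)$, for $T=(s,K)$ and $i\in K$. Here $c=(\beta_j)_{j\in K}$ has the uniform law $\pi$ on sign vectors with sum zero. Also $b_s=\beta_i$, and $b_{3-s}$ is an independent fair sign.
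3. $(1,0,T_i)$ and $(0,i,T_i)$, for $i$ free. Here $(a,c)$, respectively $(b,c)$, has its law under $r_0$.

For $\mathcal G_{10}$, let $a_0,b_0$ be binary and equal to $0$ with probability one.

**Lemma 13.** *$P_\Sigma$ is Markov for both graphs. If it is approximable for $\mathcal G_8$, then it is approximable for $\mathcal G_{10}$.*

*Proof:* Apply Lemma 3 to $\mathcal G_8$. Two distinct design points share at most one non-zero setting. The law of a single block depends only on its own setting; in particular, $a$ and $b$ are uniform at non-zero settings. Since blocks with setting $0$ are constant, (K1) follows. Condition (K2) asks only that $(a_1,b_1)$ and $(a_2,b_2)$ be independent, which holds at every design point.

The graph $\mathcal G_{10}$ contains $\mathcal G_8$ together with two isolated vertices. So a Markov distribution for $\mathcal G_8$, multiplied by independent laws for $a_0$ and $b_0$, is Markov for $\mathcal G_{10}$. This proves the remaining claims. □

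### 5.3 From an approximation to a solution

**Lemma 14.** *If $P_\Sigma$ is approximable for $\mathcal G_{10}$, then $\Sigma$ has a real solution.*

*Proof:* Pass to a subsequence of the positive approximants along which the conditional laws given every value of $X_U$ converge. Call the limit $k$. It agrees with $P_\Sigma$ at the design points.

Count $a_0$ and $b_0$ as parts of their blocks. Any union of blocks, together with $U$, is ancestral. By Lemma 2, its law under $k$ depends only on its own settings. Next apply Lemma 2 with $A=V\setminus\{c\}$ and $C=\{a_2,b_2\}$. Conditional independence is preserved in the limit, so at all settings
$$(a_2,b_2)\perp\!\!\!\perp(a_1,b_1)\mid a_0,b_0 .$$

Each of the settings $u_a=1$ and $u_b=i$, for $1\le i\le n$, occurs at some design point. Hence at $(1,i,\cdot)$ we have $a_0=b_0=0$, and each of the four signs is fair. It follows that $(a,b)$ has law $\mu_{\sigma_{1i},\sigma_{2i}}$ there, where $\sigma_{si}$ is the mean of $a_sb_s$. These numbers do not depend on $u_c$. We check that they solve $\Sigma$.

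The equations for pinned indices hold by the design points of type 1.

Let $T=(s,K)$ and $i\in K$. At $(1,i,T)$ we have $b_s=\beta_i$ almost surely, by the margin on $(b,c)$. The law of $(a,c)$ there does not depend on $i$. Taking expectations under this law,
$$\sum_{i\in K}\sigma_{si}=E\Bigl[a_s\sum_{i\in K}\beta_i\Bigr]=0 .$$

Let $i$ be free. At $(1,i,T_i)$ the margins on $(a,c)$ and $(b,c)$ are those of $r_0$. So $c=0$ forces all four signs to be positive, while any other value of $c$ forces the named sign to be negative. The event that all signs are positive therefore has probability $r_0(c=0)=1/16$. This says that $(1+\sigma_{1i})(1+\sigma_{2i})=1$. □

### 5.4 From a solution to an approximation

**Lemma 15.** *If $\Sigma$ has a small solution, then $P_\Sigma$ is approximable for $\mathcal G_8$.*

*Proof:* For each test $T$ we construct a joint law of $(a,b^1,\dots,b^n,c)$ with two properties. First, $(a,b^j)$ has law $\mu_{\sigma_{1j},\sigma_{2j}}$ for every $j$. Second, the margins on $(a,c)$ and $(b^i,c)$ are as prescribed at the design points involving $T$. In both cases below, any sign $b^j_s$ not otherwise specified is $a_s$ times an independent sign of mean $\sigma_{sj}$.

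*The test $T=(s,K)$.* Give $(a_s,\beta)$ the law
$$\tfrac12\pi(\beta)\Bigl(1+\frac{|K|-1}{|K|}\,a_s\sum_{j\in K}\sigma_{sj}\beta_j\Bigr).$$
This is non-negative because the solution is small. Under it $a_s$ is fair and $\beta$ has law $\pi$. Since $E\beta_i\beta_j=-1/(|K|-1)$ for $i\ne j$, and $\sum_{j\in K}\sigma_{sj}=0$, we have $Ea_s\beta_i=\sigma_{si}$. Put $c=\beta$ and $b_s^i=\beta_i$ for $i\in K$, and let $a_{3-s}$ be an independent fair sign. Both properties follow.

*The test $T_i$.* Let $I_s$ be the indicator that $a_s\neq b_s$ and that $c$ names whichever of these two is negative. Give $(a,b^i,c)$ the law
$$r=r_0+\tfrac18\sigma_{1i}\,a_1b_1I_2+\tfrac18\sigma_{2i}\,a_2b_2I_1 .$$
At most one of $I_1,I_2$ is non-zero. Where one is, at most three signs are negative, so $r_0\ge1/48$. Hence $r\ge0$.

The first correction sums to zero over $a_1$, and also over $b_1$. The second sums to zero over $a_2$, and also over $b_2$. Thus $r$ and $r_0$ have the same margins on $(a,c)$ and on $(b,c)$. Finally, $\sum_cI_s=(1-a_sb_s)/2$ and $\sigma_{1i}\sigma_{2i}=-\sigma_{1i}-\sigma_{2i}$, so
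$$\sum_c r=\tfrac1{16}\bigl\{1+\sigma_{1i}a_1b_1(1-a_2b_2)+\sigma_{2i}a_2b_2(1-a_1b_1)\bigr\}=\mu_{\sigma_{1i},\sigma_{2i}} .$$
Again both properties hold.

Define the kernel at $(1,i,T)$ to be the law of $(a,b^i,c)$ constructed for $T$. Its margin on $(a,b)$ does not depend on $T$, and its margin on $(a,c)$ does not depend on $i$. If some settings are zero, replace them by arbitrary non-zero settings and then overwrite the corresponding blocks by their constants. The result does not depend on the replacements, and satisfies (K1). The product form of $\mu$ gives (K2).

This coherent kernel agrees with $P_\Sigma$ at the design points. The other districts of the flat graph $\mathcal G_8$ are singletons, for which every kernel is coherent. Theorem 7 now applies. □

### 5.5 Proof of Theorem 6

*Proof:* By Lemmas 12–15, for either graph, $P_{\Sigma(t)}$ is approximable if and only if condition (i) of Lemma 12 holds.

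(i) By the finiteness theorem [3, Theorem 2.7.2], a closed semialgebraic set has the form $S=\bigcup_j\bigcap_h\{f_{jh}\ge0\}$, with finitely many polynomials $f_{jh}$. Scale these so that $|f_{jh}|\le1$ on the cube. A point $t$ of the cube then lies in $S$ exactly when
$$\prod_j\sum_h\bigl(f_{jh}(t)-z_{jh}^2\bigr)^2=0$$
for some $z_{jh}\in[-1,1]$. Apply Lemma 12, and put $P_t=P_{\Sigma(t)}$. The vector $t$ enters only through the laws $\mu_{t_j/8,0}$, at $m$ distinct design points. Hence the map is affine and injective.

(ii) It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[1/2,2]$ [1]. Map this interval affinely onto $[-1,1]$, and apply Lemma 12 with $m=0$. Only $u_b$ and $u_c$ can have more than six states, and the table of $P_\Sigma$ is computable in polynomial time. This proves hardness for both graphs. Membership in $\exists\mathbb R$ for $\mathcal G_8$ is part of Theorem 7. □
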